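# Privacy from an Unknown Population: Perfect and Dimension-Free Releases in the Coupled-Worlds Framework

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coupled-worlds privacy (Bassily, Groce, Katz, and Smith) is preserved when priors are mixed, so it can be proved as though the adversary knew the population behind the data. We ask what such proofs give away. Can uncertainty about the population protect individuals, even when the release is meant to dispel that uncertainty?**

**We show that it can, and that it removes the price of dimension. For every prior, one sweep of the Gibbs sampler produces a synthetic database that is *perfectly* private ($\epsilon=\delta=0$) and preserves every stable statistic. For mixtures of i.i.d. distributions, Rubin's synthetic data is perfectly private and at most triples the Bayes risk of every estimand. The factor 3 is optimal, even under approximate privacy. Finally, one prior-free mechanism releases the means of $d$ binary attributes, using a number of records independent of $d$, and is private against an adversary who knows the whole database up to the order of its columns. Differential privacy needs about $\sqrt d$ records for this task.**

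***Index Terms*—data privacy, synthetic data, fingerprinting**

## I. Introduction

Suppose a genetic study of a thousand people were to publish approximate frequencies for ten million markers. Differential privacy forbids this, since releasing $d$ frequencies with constant accuracy requires $\tilde\Omega(\sqrt d)$ participants [4]. The obstacle is a real attack [10], in which the adversary checks whether the release resembles a target more than it resembles the population. To run it, however, she needs some independent knowledge of the population. What if the study is her only source?

The natural setting for this question is the *coupled-worlds* framework of Bassily, Groce, Katz, and Smith [2], and in particular its instantiation *distributional differential privacy* (DDP). The framework gives credit for adversarial uncertainty, and it does not count learning a population parameter as a breach. Yet its analyses make almost no use of uncertainty about such parameters. Sums and histograms are shown to be private for each fixed population, and a convexity theorem then covers mixtures. The exception is [2, Theorem 14], where a lower bound on the mixing weights trades a small $\delta$ for a small $\epsilon$.

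Convexity says that mixing never hurts. We ask how much it can help, for three reasons:

- *High-dimensional data:* Proofs that pass through fixed populations inherit the $\sqrt d$ barrier.
- *Classical disclosure control:* Synthetic data [22] is generated from a prior over populations, so one may expect its guarantee to depend on that prior.
- *The role of the simulator:* The definition lets the simulator do anything with the remaining records, but in the analyses of [2] it only reruns the mechanism.

Two recent works also exploit ignorance of the population. Kaplan et al. [15] circumvent fingerprinting attacks when the goal is only to prevent reconstruction. Haghifam, Smith, and Ullman [14] prove lower bounds on the number of reference samples needed for membership inference on Gaussian data. We obtain the full indistinguishability guarantee of [2], with no parametric assumptions.

### A. Our Contributions

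**Perfect privacy for every prior.** Redraw each record in turn, conditioned on the current values of the others. For an arbitrary joint distribution of the records, the result is DDP with $\epsilon=\delta=0$. For every estimand, the excess risk is at most four times the sum of the excess risks caused by deleting single records (Theorem 2).

**The exact price under exchangeability.** For every mixture of i.i.d. distributions, Rubin's synthetic data is perfectly private, even for groups. An analyst who treats it as real suffers at most three times the Bayes risk (Theorem 3). No mechanism achieves a smaller constant for all such priors, for any fixed $\epsilon$ and $\delta=o(1/n)$ (Theorem 4).

**Dimension-free marginals without a known prior.** The preceding mechanisms know the prior. Our main technical result needs only that the prior be invariant under permutations of the attributes, which allows arbitrary dependence among records and among attributes. A single mechanism is DDP for this whole class. On *every* dataset it has root-mean-square error $\alpha$, once $n\ge\mathrm{poly}(1/\alpha,1/\epsilon,\log(1/\delta))$ (Theorem 5). To our knowledge, no bound independent of $d$ was known for this task under DDP.

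These guarantees have a sharp boundary. If the adversary holds one additional record from the population, the $\sqrt d$ barrier returns (Theorem 1, an adaptation of [10]). So even perfect DDP may say nothing about a slightly better-informed adversary.

## II. Uncertainty about the Population

### A. Background

A dataset $X=(X_1,\dots,X_n)$ consists of records from a finite universe, and $X_{-i}$ omits record $i$. We regard $X_{-i}$ as showing which position is vacant; only Theorem 2 uses this. We write $A\approx_{\epsilon,\delta}B$ if $\Pr[A\in S]\le e^\epsilon\Pr[B\in S]+\delta$ for all events $S$, and likewise with $A$ and $B$ exchanged.

**Definition 1** ([2])**.** *Let $\Delta$ be a class of distributions on pairs $(X,Z)$, where $Z$ is auxiliary information. A mechanism $F$ is $(\epsilon,\delta,\Delta)$-DDP if a single simulator $\mathsf{Sim}$ satisfies*
$$F(X)\big|_{X_i=x_i,Z=z}\approx_{\epsilon,\delta}\mathsf{Sim}(X_{-i})\big|_{X_i=x_i,Z=z}$$
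*for every distribution in $\Delta$, every $i$, and every $(x_i,z)$ in the support. The simulator is* canonical *if it just runs $F$.*

Averaging gives $(F(X),X_i,Z)\approx_{\epsilon,\delta}(\mathsf{Sim}(X_{-i}),X_i,Z)$. We call $F$ *perfectly private* for a prior $\mathcal D$ if it is $(0,0,\{\mathcal D\})$-DDP with $Z$ empty. This says that $(F(X),X_i)$ and $(\mathsf{Sim}(X_{-i}),X_i)$ have the same distribution. Perfect privacy for a group $G$ is the coupled-worlds notion obtained by using $X_G$ and $X_{-G}$ instead.

We use the following standard facts [9].

- Indistinguishability survives post-processing, and mixing with common weights. Its parameters add over independent coordinates.
- For $\epsilon\le1$, a chain of $O(1)$ relations $\approx_{\epsilon,\delta}$ gives $\approx_{O(\epsilon),O(\delta)}$.
- If a number changes by at most $1/n$ between two inputs, adding Laplace noise $\mathsf{Lap}(1/(\epsilon n))$ gives $(\epsilon,0)$-indistinguishable outputs.
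- If each of $J$ scores changes by at most $1/n$, the same holds for the *exponential mechanism*, which picks a candidate with probability proportional to $\exp(\epsilon n\cdot\text{score}/2)$. With probability at least $1-\delta$, its score is within $2\ln(J/\delta)/(\epsilon n)$ of the best.

On $\mathbb R^d$ we use the normalized inner product $\langle u,v\rangle=\frac1d\sum_tu_tv_t$ and its norm $\|\cdot\|$. For random vectors, $(f,g)=\mathbb E\langle f,g\rangle$ and $\|f\|_2^2=(f,f)$. The *Bayes risk* of an estimand given some data is the mean squared error of its conditional expectation.

**The uniform prior.** Under $\mathcal D_{\rm unif}$, the vector $\theta$ is uniform in $[0,1]^d$, where $d\ge2$. Given $\theta$, the bits $X_{it}\sim\mathrm{Bernoulli}(\theta_t)$ are independent. With $\bar X$ the average record, $\mathbb E[\theta_t\mid X]=(n\bar X_t+1)/(n+2)$. The Bayes risk of $\theta$ given $k$ records is $1/(6(k+2))$. In both lower bounds we put
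$$s=\sqrt{(\epsilon+\ln d)/d},\qquad\text{so that}\qquad e^{\epsilon-2ds^2}\le s. \tag{1}$$

### B. A Barrier for Known Populations

We first record what the tracing argument of Dwork et al. [10] implies for DDP.

**Theorem 1.** *Let $X\sim\mathcal D_{\rm unif}$, and let $Z$ be one more record drawn with the same $\theta$. If $F$ is $(\epsilon,\delta)$-DDP for this distribution, then every estimate $\hat\theta$ computed from $F(X)$ has $\mathbb E\|\hat\theta-\theta\|^2\ge\frac1{12}-n(s+\delta)$.*

*Proof.* For an output $y$, let $u(y)=\mathbb E[\theta\mid F(X)=y]-\frac12\mathbf 1$, taken to be $0$ where undefined. The best estimate has risk $\frac1{12}-\mathbb E\|u\|^2$.

In the ideal world, condition on $\theta$ and the simulator's output. The variables $(X_{it}-Z_t)u_t$ are then independent, have mean zero, and lie in $[-\frac12,\frac12]$. By Hoeffding's inequality, $\langle X_i-Z,u\rangle>s$ with probability at most $e^{-2ds^2}$. By (1), this event has probability at most $s+\delta$ in the real world, so there $\mathbb E\langle X_i-Z,u\rangle\le2s+\delta$.

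On the other hand, $\bar X-\mathbb E[\theta\mid X]=\frac2n(\mathbb E[\theta\mid X]-\frac12\mathbf 1)$. The average over $i$ of $\mathbb E\langle X_i-Z,u\rangle$ therefore equals $\frac2n\mathbb E\|u\|^2$. ∎

Ignoring the data gives risk $1/12$. Moreover, a mechanism that is DDP for the class of all fixed $\theta$ satisfies the hypothesis, by averaging over $\theta$. Thus no proof by convexity from fixed populations gives a useful release when $d\gg n^2\log d$.

### C. Perfect Privacy for Every Prior

Let $\mathcal D$ be any distribution on datasets of size $n$. The *sweep mechanism* sets $X^{(0)}=X$. For $j=1,\dots,n$, it forms $X^{(j)}$ from $X^{(j-1)}$ by redrawing record $j$ from its conditional distribution under $\mathcal D$, given the other current records. It outputs $F(X)=X^{(n)}$.

**Theorem 2.** *The sweep mechanism is perfectly private for $\mathcal D$, and $F(X)\sim\mathcal D$.*

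*Moreover, let $\psi$ be any square-integrable random vector jointly distributed with $X$, and let $f(x)=\mathbb E[\psi\mid X=x]$. Let $R$ and $R_{-i}$ be the Bayes risks of $\psi$ given $X$ and $X_{-i}$. Then*
$$\mathbb E\|f(F(X))-\psi\|^2\le R+4\sum_{i=1}^n(R_{-i}-R).$$

*Proof.* Each step preserves $\mathcal D$, so every $X^{(j)}\sim\mathcal D$. On input $x_{-i}$, the simulator performs steps $i,\dots,n$. It can do so because step $i$ does not read record $i$.

In the real world, $F(X)$ is the result of running this simulator on $X^{(i-1)}_{-i}$ with fresh coins. Record $i$ has not yet been touched, so $X^{(i-1)}_i=X_i$. Hence $(X^{(i-1)}_{-i},X_i)$ is distributed as $(X_{-i},X_i)$, which proves perfect privacy.

For accuracy, let $\Pi_j$ be conditional expectation given $X_{-j}$, an orthogonal projection on $L^2(\mathcal D)$. Put $Q_j=I-\Pi_j$, $f_0=f$, and $f_j=\Pi_jf_{j-1}$. By orthogonality, $\|Q_jf\|_2^2=R_{-j}-R$. Call the sum of these numbers $S$.

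Since $\psi$ and $F(X)$ are independent given $X$, the risk in question is $R+E$, where
$$E=\mathbb E\|f(F(X))-f(X)\|^2=2(f,f-\Pi_1\cdots\Pi_nf)=2(f,f-f_n).$$
Now $f-f_n=\sum_jQ_jf_{j-1}$, and
$$\sum_j\|Q_jf_{j-1}\|_2^2=\|f\|_2^2-\|f_n\|_2^2=E-\|f-f_n\|_2^2\le E.$$
By Cauchy–Schwarz, $E=2\sum_j(Q_jf,Q_jf_{j-1})\le2\sqrt{SE}$. Hence $E\le4S$. ∎

One release serves all estimands at once. For instance, it preserves every real statistic $f(X)$ up to mean squared error $4\sum_i\mathbb E\,\mathrm{Var}(f\mid X_{-i})$. Under $\mathcal D_{\rm unif}$ it estimates $\theta$ with risk below $1/n$ for every $d$.

The projection inequality in the proof is a form of Gao's quantum union bound [12]. Sequential conditional resampling also underlies knockoffs [5], and Park and Ghosh [19] synthesize data by perturbed Gibbs sampling within a record.

### D. Relation to Other Definitions

With $\epsilon=\delta=0$, differential privacy forces the output to be independent of the data. Noiseless privacy [3], an instance of Pufferfish [16], forces it to be independent of each record, a requirement studied in [21]. Such an output leaves the conditional mean of every average unchanged. For product priors, perfect DDP is this same requirement.

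For correlated priors, the simulator's input carries information about $X_i$. Theorem 2 uses that information to reproduce the real leakage exactly. The guarantee is that the release tells no more about $X_i$ than the other records would. It does not promise to conceal membership in the study. The mechanism of Section III-B has a canonical simulator, and so does conceal whether a record was used or withheld.

## III. Analyses of Specific Mechanisms

We now treat two kinds of symmetry. When the records are exchangeable, we find the exact price of privacy. When the attributes are exchangeable, we remove the need to know the prior.

### A. Releasing Synthetic Data under Exchangeable Priors

Let $\theta\sim\pi$, and let the records be i.i.d. from a distribution $P_\theta$. Rubin's mechanism $F_k$ [22] draws $\theta'$ from the posterior given $X$, and outputs $k$ independent records from $P_{\theta'}$.

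**Theorem 3** (Privacy of Synthetic Data)**.** *For every $\pi$ and every $k<n$:*

1. *$F_k$ is perfectly private for all groups of at most $n-k$ records.*
2. *Let $\psi(\theta)$ be square-integrable, with Bayes estimator $f_k$ and Bayes risk $R_k$ given $k$ real records. Then $\mathbb E\|f_k(F_k(X))-\psi(\theta)\|^2\le3R_k$.*
3. *Let $\ell(a,x)$ be any loss on a finite set of actions. Among all actions $A$ computed from perfectly private releases, the least value of $\mathbb E\,\frac1n\sum_i\ell(A,X_i)$ is attained by a function of $F_{n-1}(X)$.*

*Proof.* Write $Y=F_k(X)$. Since $(X,\theta')$ is distributed as $(X,\theta)$, the pair $(X,Y)$ is distributed as $n+k$ records from the model. By exchangeability, $(X_G,Y)$ is distributed as $X_G$ together with the first $k$ records of $X_{-G}$. The simulator outputs those $k$ records, which proves part 1.

For part 2, define an operator on $L^2(\pi)$ by
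$$B_k\varphi=\varphi-\mathbb E\big[\,\mathbb E[\varphi(\theta)\mid X_1,\dots,X_k]\,\big|\,\theta\big].$$
It is self-adjoint, and $(\varphi,B_k\varphi)$ is the Bayes risk of $\varphi$ given $k$ records. Thus $0\preceq B_n\preceq B_k\preceq I$.

Split the error into $f_k(Y)-\psi(\theta')$ and $\psi(\theta')-\psi(\theta)$. Their second moments are $R_k$ and $2R_n$. Given $\theta'$ they are independent, with means $-B_k\psi(\theta')$ and $B_n\psi(\theta')$. So the risk is $R_k+2R_n-2(B_k\psi,B_n\psi)$. Since $0\preceq B_k-B_n\preceq I$,
$$-2(B_k\psi,B_n\psi)\le\|(B_k-B_n)\psi\|_2^2\le(\psi,(B_k-B_n)\psi)=R_k-R_n.$$
The risk is therefore at most $2R_k+R_n\le3R_k$.

For part 3, let the rule $a^*$ minimize $\mathbb E\,\ell(a^*(X_{-i}),X_i)$. By exchangeability, one rule works for all $i$. Perfect privacy implies that $\mathbb E\,\ell(A,X_i)$ is at least this minimum. For $k=n-1$, the pair $(Y,X_i)$ is distributed as $(X_{-i},X_i)$, so $a^*(Y)$ attains the minimum for every $i$. ∎

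In high dimension, relaxing perfect privacy does not improve the constant.

**Theorem 4** (Optimality of the Factor 3)**.** *Let $F$ be $(\epsilon,\delta,\{\mathcal D_{\rm unif}\})$-DDP with no auxiliary information, and let $R_{n-1}=1/(6(n+1))$. Every estimate of $\bar X$ from $F(X)$ has mean squared error at least $2R_{n-1}-3s-\delta$. Every estimate of $\theta$ has mean squared error at least*
$$\big(3-O(1/n+n\delta+ns)\big)R_{n-1}.$$

*Proof.* Let $u(y)=\mathbb E[\bar X\mid F(X)=y]\in[0,1]^d$, taken to be $0$ where undefined. Fix $i$ and put $p_t=\mathbb E[\theta_t\mid X_{-i}]$. The variables $p_t(1-p_t)$ are independent, with mean $v=\frac16+R_{n-1}\le\frac14$.

In the ideal world, condition on $X_{-i}$ and the simulator's output. The variables $(X_{it}-u_t)^2$ are then independent, with means at least $p_t(1-p_t)$. Two applications of Hoeffding's inequality give
$$\Pr\big[\|X_i-u\|^2<v-2s\big]\le2e^{-2ds^2}.$$
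In the real world this probability is at most $2s+\delta$, so there $\mathbb E\|X_i-u\|^2\ge v-3s-\delta$.

Average over $i$ and use
$$\frac1n\sum_i\|X_i-u\|^2=\|\bar X-u\|^2+\frac1d\sum_t\bar X_t(1-\bar X_t).$$
The last term has mean $\frac16-\frac1{6n}\le\frac16-R_{n-1}$, which gives the first claim. By the formula for $\mathbb E[\theta\mid X]$, the Bayes risk of $\theta$ given $F(X)$ is
$$\frac1{6(n+2)}+\Big(\frac n{n+2}\Big)^2\,\mathbb E\|\bar X-u\|^2.$$
This gives the second claim. ∎

The same example shows that the constant 4 in Theorem 2 cannot be reduced below 2 by any mechanism. We do not know its best value for general priors.

**Relation to work on synthetic data.** The tripling of variance under posterior-predictive synthesis is familiar in regular large-sample models [20]. Theorems 3 and 4 show that it is a finite-sample upper bound for every mixture prior, and that privacy makes it necessary. Earlier formal guarantees for posterior sampling and synthesis [7], [17], [18], [23] are variants of differential privacy. They have positive privacy loss and restrict the model or the prior.

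### B. Releasing Marginals under Attribute-Symmetric Priors

View a dataset as a matrix in $\{0,1\}^{n\times d}$ whose rows are records.

**Definition 2.** *The class $\Delta_{\rm sym}$ consists of all distributions on $(X,Z)$ that are unchanged when any fixed permutation is applied to the columns of $X$.*

The class contains every prior with i.i.d. columns and no auxiliary information, including $\mathcal D_{\rm unif}$. It also contains the prior obtained by shuffling the columns of a worst-case matrix. The auxiliary information may be the entire multiset of columns.

**Theorem 5** (Dimension-Free Marginals)**.** *There is a constant $C$ with the following property. Let $\alpha,\epsilon,\delta\in(0,\frac12]$, let $d$ be arbitrary, and let*
$$n\ge C\,\alpha^{-16}\epsilon^{-4}\ln^5\frac1{\alpha\delta}.$$
*Then some mechanism $F$ is $(\epsilon,\delta,\Delta_{\rm sym})$-DDP with the canonical simulator, and satisfies $\mathbb E\|F(x)-\bar x\|^2\le\alpha^2$ for every $x\in\{0,1\}^{n\times d}$.*

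We have not optimized the exponents, and the bound is far from practical. Theorem 4 shows that $n=\Omega(\alpha^{-2})$ is necessary for large $d$ and small $\delta$. The gap remains open.

Here is the idea. By symmetry, an adversary who holds $x_i$ effectively sees only a small table, which cross-tabulates $x_i$ against the output. Independent noise on each coordinate averages out in this table. We instead project the mean onto the leading eigenspace of the data, and add noise *inside that space*. A record that is nearly orthogonal to the space receives very little noise. However, its influence on the projected mean is proportionally small.

**The mechanism.** For a sufficiently small constant $c_0>0$, set
$$m=\lceil4/\alpha\rceil,\quad L=\ln\frac m\delta,\quad\beta=m^{-3},\quad\eta=\frac{c_0\beta^2\epsilon^3}{m^2L^3},\quad\sigma=\frac\eta{4m^2\sqrt L}.$$
Center each row as $c_j=x_j-\langle x_j,\mathbf 1\rangle\mathbf 1$, so that $\|c_j\|\le\|c_j\|_\infty\le1$. Define
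$$\mu=\frac1n\sum_j\langle x_j,\mathbf 1\rangle,\qquad\bar c=\frac1n\sum_jc_j,\qquad\Sigma u=\frac1n\sum_j\langle c_j,u\rangle c_j.$$
Then $\bar x=\mu\mathbf 1+\bar c$. The divisor $n$ is a fixed parameter, also used when the mechanism runs on $x_{-i}$. For $y\in\{0,\dots,m\}$ and $z\in[0,1]$, let $h_y(z)=\max(0,1-|mz-y|)$. These rounding weights are $m$-Lipschitz and sum to 1.

1. Set $\hat\mu=\mu+\mathsf{Lap}(1/(\epsilon n))$.
2. Split $(m^{-2},2m^{-2})$ into $2m^2$ equal intervals. Choose one of their midpoints $\tau$ by the exponential mechanism, with score the distance to the spectrum of $\Sigma$.
3. Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\tau$, and let $P$ project orthogonally onto $V$. Let $a$ be $\hat\mu\mathbf 1+P\bar c$, clipped coordinatewise to $[0,1]$.
4. Draw independent Gaussian vectors $w_1,\dots,w_m$ in $\mathrm{span}(\mathbf 1)\oplus V$, with mean zero and variance $\sigma^2$ along each unit vector. If some $\|w_y\|_\infty>\eta$, abort and output $0$.
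5. For $y\ge1$, put $q_y(t)=(1-4m\beta)h_y(a_t)+2\beta$ and $p_y=q_y+w_y$. Put $p_0=\mathbf 1-\sum_{y\ge1}p_y$. Independently for each column $t$, output $Y_t=y/m$ with probability $p_y(t)$.

Since $\eta\le\beta$, a run that does not abort has
$$p_y(t)-(1-4m\beta)h_y(a_t)\ge\begin{cases}\beta&y\ge1,\\ m\beta&y=0.\end{cases}\tag{2}$$
In particular, step 5 is well defined.

The space $V$ is orthogonal to $\mathbf 1$. Since $\operatorname{tr}\Sigma\le1$, at most $m^2$ eigenvalues exceed $m^{-2}$, and so $\dim V\le m^2$. We also have
$$\|\Sigma u\|_\infty\le\sqrt{\langle u,\Sigma u\rangle}\le\|u\|\ \text{ for all }u,\qquad\|v\|_\infty\le m\|v\|\ \text{ for }v\in V.\tag{3}$$
The first bound is Cauchy–Schwarz. The second follows by writing $v=\Sigma u$ with $u\in V$.

The analysis relies on three lemmas. The first reduces privacy to a statement about tables. For $u\in\{0,1\}^d$, let $T(u,Y)$ record, for each pair $(b,y)$, the number of columns with $u_t=b$ and $Y_t=y/m$.

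**Lemma 1.** *If $T(x_i,F(x))\approx_{\epsilon,\delta}T(x_i,F(x_{-i}))$ for all $x$ and $i$, then $F$ is $(\epsilon,\delta,\Delta_{\rm sym})$-DDP with the canonical simulator.*

*Proof.* Condition on $X_i=u$ and $Z=z$. The distribution of $X$ is then invariant under the column permutations that fix $u$. The mechanism commutes in distribution with column permutations, so $F(X)$ and $F(X_{-i})$ have the same invariance.

The orbits of this group on outputs are the level sets of $T(u,\cdot)$. In both worlds, therefore, the output is uniform given its table. The tables are indistinguishable by averaging the hypothesis over $x$, and post-processing finishes the proof. ∎

The second lemma bounds the influence of a record by the length of its own projection. Primes denote quantities computed from $x_{-i}$ with the same $\tau$. Put $g=1/(8m^4)$ and $\kappa=1/(gn)\le1$. Call $\tau$ *good* if it is at distance at least $g$ from the spectra of both $\Sigma$ and $\Sigma'$.

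**Lemma 2.** *Let $\tau$ be good, and write $c=c_i$, $\gamma=\|Pc\|$, $\gamma'=\|P'c\|$, and $r=P\bar c-P'\bar c'$. Then*
$$|\gamma-\gamma'|\le\|P-P'\|_{\rm op}\le2\kappa\gamma,\qquad\|r\|\le3\kappa\gamma,\qquad\|r\|_\infty\le6m^2\kappa.$$

*Proof.* We follow the Davis–Kahan argument [6], keeping track of $\gamma$. Let $v$ and $v'$ be unit eigenvectors of $\Sigma$ and $\Sigma'$ with eigenvalues $\lambda>\tau>\lambda'$. Then $\lambda-\lambda'\ge2g$, and
$$(\lambda-\lambda')\langle v,v'\rangle=\langle v,(\Sigma-\Sigma')v'\rangle=\tfrac1n\langle v,c\rangle\langle c,v'\rangle.$$
Square this and sum over orthonormal eigenbases. This bounds the Frobenius norm, and hence the operator norm, of $P(I-P')$ by $\kappa\gamma/2$. Symmetrically, $\|(I-P)P'\|_{\rm op}\le\kappa\gamma'/2$. Since $P-P'=P(I-P')-(I-P)P'$,
$$|\gamma-\gamma'|\le\|P-P'\|_{\rm op}\le\kappa(\gamma+\gamma')/2.$$
This implies $\gamma'\le3\gamma$, and the first claim follows. The second follows from $r=\frac1nPc+(P-P')\bar c'$.

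For the third, (3) gives $\|Pr\|_\infty\le3m\kappa$. Write $P'\bar c'=\Sigma'u$ with $u\in V'$ and $\|u\|\le m^2$. Since $P$ commutes with $\Sigma$,
$$(I-P)r=-\Sigma(I-P)u+\tfrac1n\langle c,u\rangle(c-Pc).$$
By (3), the first term has sup-norm at most $\|(P'-P)u\|\le2m^2\kappa$. The second has sup-norm at most $m^2(1+m)/n\le\kappa$. Adding the three bounds finishes the proof. ∎

The third lemma passes from expected tables to sampled ones, uniformly in the number of columns. It uses a blanket decomposition [1] and binomial noise [8].

**Lemma 3.** *For $t=1,\dots,N$, let $p(t)$ and $p'(t)$ be distributions on $\{0,\dots,m\}$ that give mass at least $m\beta$ to $0$ and at least $\beta$ to every other symbol. Suppose that for all $y\ge1$,*
$$\sum_tp_y(t)=\sum_tp'_y(t)\qquad\text{and}\qquad\max_t|p_y(t)-p'_y(t)|\le3\eta.$$
*Then the histogram of independent draws from $p(1),\dots,p(N)$ is $(\epsilon,3\delta)$-indistinguishable from the corresponding histogram for $p'$.*

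*Proof.* We first note a fact about binomials. For a small constant $c_1$, any $\epsilon_0\le1$, and any integer $j$ with $|j|\le c_1\epsilon_0\sqrt{K/L}$,
$$\mathrm{Bin}(K,\tfrac12)\approx_{\epsilon_0,\delta/m}j+\mathrm{Bin}(K,\tfrac12).\tag{4}$$
Indeed, if $j\ne0$ then $K\ge L/c_1^2$. The binomial is within $\sqrt{KL}$ of $K/2$ except with probability $2e^{-2L}\le\delta/m$. Within twice that distance, consecutive probabilities have ratio $(K-k)/(k+1)=\exp(O(\sqrt{L/K}))$. Multiplying $|j|$ such ratios gives (4).

Let $N_0=C_1m^2L^3/(\beta\epsilon^2)$. We choose $C_1$ large in terms of $c_1$, and then $c_0$ small in terms of both.

Suppose $N\le N_0$. Every ratio $p_y(t)/p'_y(t)$, including those with $y=0$, lies in $e^{\pm3\eta/\beta}$. The full sequences of draws then have log-likelihood ratio at most $3\eta N_0/\beta\le\epsilon$ in absolute value.

Suppose instead that $N>N_0$. Generate each draw as follows. For each $y\ge1$, with probability $2\beta$ it is a *$y$-coin*, which equals $0$ or $y$ with equal probability. Otherwise it is *free*, and comes from the residual distribution. The lower bounds on the masses make this decomposition valid. Couple the two experiments so that they have the same $y$-coins and their free draws are maximally coupled.

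Let $K_y$ count the $y$-coins, and let $A_y$ and $A'_y$ count the free draws equal to $y$. Given these numbers, the counts of symbols $1,\dots,m$ are independent in each experiment, and they determine the histogram. Their distributions are $A_y+\mathrm{Bin}(K_y,\frac12)$ and $A'_y+\mathrm{Bin}(K_y,\frac12)$, respectively.

The difference $A_y-A'_y$ has mean zero. It is a sum of $N$ independent variables in $\{-1,0,1\}$, each nonzero with probability at most $3\eta$. By the Bernstein and Chernoff bounds, except with probability $2\delta$, every $y$ satisfies
$$|A_y-A'_y|=O\big(\sqrt{N\eta L}+L\big)\qquad\text{and}\qquad K_y\ge\beta N.$$
Since $\eta\le c_0\beta\epsilon^2/(m^2L^2)$ and $N>N_0$, this gives $|A_y-A'_y|\le c_1(\epsilon/m)\sqrt{K_y/L}$. Apply (4) with $\epsilon_0=\epsilon/m$ to each of the $m$ counts. ∎

*Proof of Theorem 5.* We may assume that $n$ is at least a large constant times $m^{16}L^5/\epsilon^4$. It suffices to prove privacy with parameters $(O(\epsilon),O(\delta))$ and then rescale.

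*Accuracy.* By Gaussian concentration,
$$\|w_y\|\le\sigma\big(\sqrt{m^2+1}+\sqrt{6L}\big)\le2\sigma m\sqrt L$$
except with probability $e^{-3L}$. In that case (3) gives $\|w_y\|_\infty\le2m\|w_y\|\le\eta$. So, for every $\hat\mu$ and $\tau$, the mechanism aborts with probability at most $me^{-3L}\le\min(\delta,m^{-2})$.

By (2), in a run that does not abort, $|Y_t-a_t|\le1/m$ except with probability $4m\beta=4/m^2$. Hence $\mathbb E\|Y-a\|^2\le6/m^2$.

Every unit vector $u\perp V$ has $\langle\bar c,u\rangle^2\le\langle u,\Sigma u\rangle\le\tau$. Thus $\|\bar c-P\bar c\|\le\sqrt2/m$. Clipping does not increase the distance to $\bar x$, so the root-mean-square error is at most
$$\frac{\sqrt6+\sqrt2}m+\frac{\sqrt2}{\epsilon n}\le\frac4m\le\alpha.$$

*Privacy of steps 1 and 2.* Fix $x$ and $i$. We verify the hypothesis of Lemma 1. Removing row $i$ changes $\mu$ by at most $1/n$. By Weyl's inequality, the same holds for every eigenvalue of $\Sigma$. So $(\hat\mu,\tau)$ is $(2\epsilon,0)$-indistinguishable between the two worlds.

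In either world, one of the $2m^2$ open intervals contains no eigenvalue, and its midpoint has score at least $2g$. With probability at least $1-\delta$, the chosen score is at least $g+1/n$, and then $\tau$ is good. It therefore suffices to compare the tables for a fixed $\hat\mu$ and a fixed good $\tau$.

*The expected tables.* If $\gamma=0$, Lemma 2 gives $P=P'$ and $a=a'$, so the two worlds coincide. Assume $\gamma>0$. Lemma 2 and the Lipschitz bound on $h_y$ give
$$\|q_y-q'_y\|\le3m\kappa\gamma,\qquad\|q_y-q'_y\|_\infty\le6m^3\kappa\le\eta.\tag{5}$$
Whether or not the run aborts, define $p_y=q_y+w_y$ and
$$M=\big(\langle\mathbf 1,p_y\rangle,\ \langle c,p_y\rangle\big)_{y=1}^m.$$
Define $M'$ from $p'$ using the same vector $c=c_i$. Since $x_i\in\mathrm{span}(\mathbf 1,c)$, the vector $M$ determines $\sum_{t:x_{it}=b}p_y(t)$ for all $b$ and $y$.

The projection of $c$ onto $\mathrm{span}(\mathbf 1)\oplus V$ is $Pc$, which is orthogonal to $\mathbf 1$. So the $2m$ coordinates of $M$ are independent Gaussians, with standard deviations $\sigma$ and $\sigma\gamma$. The same holds for $M'$, with $\gamma'$ in place of $\gamma$.

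Set $\zeta=3m\kappa/\sigma$. By (5), corresponding means differ by at most $\zeta$ standard deviations of the coordinate of $M$. This is where the factor $\gamma$ cancels. By Lemma 2, corresponding standard deviations have ratio in $[1-\zeta,1+\zeta]$.

For two such Gaussians, the log-ratio of densities at a point $z$ standard deviations from the mean is $O(\zeta(1+z^2))$. They are therefore $(O(\zeta L),\delta/m)$-indistinguishable. Summing over coordinates gives a first parameter of
$$O(m\zeta L)=O\!\left(\frac{m^{16}L^{9/2}}{n\epsilon^3}\right)\le\epsilon.$$
Hence $M\approx_{\epsilon,2\delta}M'$.

*The sampled tables.* Call an array $p$ *admissible* if it can arise without aborting in either world. By (5), any two admissible arrays differ by at most $3\eta$ in every entry with $y\ge1$.

For each value $e$ of $M$ or $M'$ attained by an admissible array, fix one such array. Let $H(e)$ be the random table, against $x_i$, obtained by sampling from it. Define $H$ arbitrarily at other values.

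Now let $p$ be admissible with value $e$. By (2), Lemma 3 applies to $p$ and the fixed array, once on the columns with $x_{it}=0$ and once on those with $x_{it}=1$. So the table sampled from $p$ is $(2\epsilon,6\delta)$-indistinguishable from $H(e)$. Averaging over the noise and including the probability of aborting,
$$T(x_i,F(x))\approx_{2\epsilon,7\delta}H(M)\approx_{\epsilon,2\delta}H(M')\approx_{2\epsilon,7\delta}T(x_i,F(x_{-i})).$$
Together with the analysis of steps 1 and 2, this verifies the hypothesis of Lemma 1 with parameters $(O(\epsilon),O(\delta))$. ∎

**Relation to the work of Haghifam et al.** The closest result we know is [14], which rules out membership inference with few reference samples even in arbitrarily high dimension. There are three differences. First, their data are Gaussian, whereas Theorem 5 is accurate on every binary matrix and private under every attribute-symmetric prior. Second, their main bound uses noise shaped by the unknown population covariance, so the mechanism varies with the population. Ours is a single mechanism. Third, they exclude attacks of constant advantage against a random member, whereas we protect every value of every record with arbitrarily small $\delta$. On the other hand, their adversary may hold many reference samples, which Theorem 1 rules out in our setting.

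Spectral gaps are a standard source of stability in private principal component analysis [11]. Under differential privacy, however, the error of mean estimation can depend on the ambient dimension even when the data lie in an unknown subspace of much lower dimension [13]. Under $\Delta_{\rm sym}$, the noise can be confined to a subspace that was computed from the data with no privacy protection of its own.

## References

[1] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[2] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

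[5] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: "Model-X" knockoffs for high dimensional controlled variable selection. *J. Royal Statistical Society B*, 80(3), 2018.

[6] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numerical Analysis*, 7(1), 1970.

[7] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, and B. Rubinstein. Bayesian differential privacy through posterior sampling. arXiv:1306.1066.

[8] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[9] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[11] C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In *STOC*, 2014.

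[12] J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 92, 2015.

[13] R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[14] M. Haghifam, A. Smith, and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[15] H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Bayesian perspective on memorization and reconstruction. arXiv:2505.23658, 2025.

[16] D. Kifer and A. Machanavajjhala. A rigorous and customizable framework for privacy. In *PODS*, 2012.

[17] M. C. Menicucci, M. Beraha, S. Favaro, and R. Lazzarini. Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data. arXiv:2606.26073, 2026.

[18] M. Neunhoeffer, J. Latner, and J. Drechsler. On the formal privacy guarantees of synthetic data. NBER conference paper, 2024.

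[19] Y. Park and J. Ghosh. Perturbed Gibbs samplers for synthetic data release. arXiv:1312.5370, 2013.

[20] G. Raab, B. Nowok, and C. Dibben. Practical data synthesis for large samples. *J. Privacy and Confidentiality*, 7(3), 2016.

[21] B. Rassouli, F. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. *IEEE Trans. Information Forensics and Security*, 15, 2020.

[22] D. B. Rubin. Discussion: Statistical disclosure limitation. *J. Official Statistics*, 9(2), 1993.

[23] Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.
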